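# SAME ERROR, SHORTER PROOF: A TRACE FORMULA FOR CROSS-VALIDATED MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the choice between two fixed classifiers is cross-validated, the score estimates the risk of the full-sample winner. Anonymous (2027) decomposed its mean squared error exactly and showed that it is a finite sum computable in $O(n)$ operations, for every law of the paired 0–1 losses and every admissible fold count. We give a simpler proof of the full result. The original derivation splits the score into a total loss and a signed contrast and tracks their mixed moments. We keep each fold's score whole. Given the data outside two folds, the mean product of their scores is $\operatorname{tr}(K^2)$ for one $2\times2$ matrix $K$, and the same matrix gives the cross term with the winner's risk. The error of the winner's empirical risk follows from the fact that the sum and product of the candidates' estimation errors do not depend on who wins. The evaluator becomes two displayed formulas, with two auxiliary quantities in place of eleven. We also replace the inequalities in the sign result at a population tie by an exact identity.

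## 1 INTRODUCTION

A practitioner compares two frozen classifiers on $n$ labelled examples. Each of $k$ folds is scored with the classifier that does better on the other folds, and the average is reported as the risk of the overall winner. Anonymous (2027), henceforth *the source*, determines the mean squared error of this report. Its main result consists of a pathwise identity with a decomposition of the error (Proposition 1) and an exact linear-time evaluator (Proposition 3). A sign result at a tie (Proposition 2) accompanies them.

**The issue.** Most of the work lies in the evaluator. The source passes to the sum and difference of the two losses, so the selection appears as a random sign. Squaring the error then produces seven moments, two of which split again into same-fold and cross-fold parts. These are computed separately and reassembled.

**The key observation.** That change of coordinates is unnecessary. Fix the data outside folds 1 and 2. Fold 2 now decides which candidate is scored on fold 1, and fold 1 decides which is scored on fold 2. Let $K_{ab}$ be the expected loss of candidate $a$ on a fold, restricted to the event that this fold decides for $b$. The mean product of the two scores is then $\sum_{a,b}K_{ab}K_{ba}=\operatorname{tr}(K^2)$.

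**What we propose.** We derive the evaluator from $K$. For the remaining statements we compare the winner directly with the loser. The proofs use only independence, exchangeability and elementary algebra, and assume no result of the source.

**Contributions.** **(i) Method:** a four-term formula for the mean squared error (Sections 3 and 4). **(ii) Analysis:** complete proofs of all three propositions under their original hypotheses, with a closed form for the covariance in Proposition 2 (Sections S1 and S2). **(iii) Comparison:** an account of which steps disappear and which are inherited (Section 5).

## 2 BACKGROUND AND RELATED WORK

**Cross-validation and its exact error.** The source contains the only earlier proof we know for an arbitrary paired table. Nachum et al. (2025) decompose the error of cross-validation for symmetric algorithms. Nachum et al. (2025; 2026) compute the fold covariance exactly for the majority rule with fair labels, which is the table $p_{01}=p_{10}=\frac12$ below. Young (2026) gives Gaussian limits for that rule near a tie.

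**Conditioning outside two folds.** This device is not ours. The source applies it to one of its moments, the cross-fold product of signed contrasts. Du et al. (2026, equation (4)) write the covariance of two held-out errors of a general learner as the mean of a product with transposed indices, and use it to obtain bounds. Our step is to sum over the two selected candidates and factor the entire product of fold scores. This makes the source's separate moments unnecessary.

**Convolution powers and pivotal events.** The linear running time rests, here as in the source, on a classical recursion for convolution powers (De Pril, 1985; see also Panjer, 1981). We include its standard proof by exchangeability. Our covariance identity at a tie combines the familiar one-coordinate computation of Margulis–Russo type with the second difference of $|t|$, as in the discrete Tanaka formula. Nachum et al. (2026, Lemma 18) similarly express a binomial covariance as a point mass.

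## 3 PROPOSED METHOD

**Setting and target.** The candidates are $h_a$, $a\in\{-1,+1\}$, with indices abbreviated to $-$ and $+$. Their loss pairs $(\ell_{-,i},\ell_{+,i})\in\{0,1\}^2$ are iid, with $p_{uv}=P(\ell_-=u,\ell_+=v)$ and risks $r_a=\mathbb E\ell_a$. The $n=mk$ observations are split into $k\ge2$ folds $F_j$ of size $m\ge1$. The split is independent of the data, so we treat it as fixed. Put

$$X_i=\ell_{-,i}-\ell_{+,i},\qquad A_j=\sum_{i\in F_j}X_i,\qquad T_N=\sum_{i\le N}X_i,\qquad T=T_n .$$

We call a sum of the $X_i$ a *contrast*. Let $\tau(t)=+1$ if $t>0$ and $\tau(t)=-1$ otherwise. The whole sample selects $s=\tau(T)$, and the complement of $F_j$ selects $s_j=\tau(T-A_j)$.

Write $L_j(a)$ and $L(a)$ for the average loss of $h_a$ on $F_j$ and on the whole sample. The fold scores and the two estimates of $r_s$ are

$$Y_j=L_j(s_j),\qquad \hat r_{\rm CV}=\frac1k\sum_jY_j,\qquad \widehat R_{\rm plain}=L(s).$$

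We want $\mathrm{MSE}_{\rm CV}=\mathbb E(\hat r_{\rm CV}-r_s)^2$ and $\mathbb EZ^2$, where $Z=\widehat R_{\rm plain}-r_s$.

**The trace evaluator.** The source states its result in terms of

$$\pi_N(t)=P(T_N=t),\qquad \lambda_N(t)=\mathbb E\Big[\sum_{i\le N}(\ell_{-,i}+\ell_{+,i})\mathbf 1\{T_N=t\}\Big].$$

Since $2\ell_a=\ell_-+\ell_+-aX$, these arrays give, for $N\ge1$,

$$w_N(a,t):=\mathbb E\Big[\frac1N\sum_{i\le N}\ell_{a,i}\,\mathbf 1\{T_N=t\}\Big]=\frac{\lambda_N(t)-at\,\pi_N(t)}{2N}.\tag{1}$$

The *fold matrix* $K(t)$ has entries

$$K_{ab}(t):=\mathbb E\big[L_1(a)\,\mathbf 1\{\tau(t+A_1)=b\}\big]=\sum_{x:\,\tau(t+x)=b}w_m(a,x).\tag{2}$$

*Input:* the table $(p_{uv})$, $n$ and $k$.
*Step 1.* Tabulate $\pi_{n-2m}$, $\pi_{n-m}$, $\pi_n$, $w_m$ and $w_n$ (Section S2).
*Step 2.* Form $K(t)$ by running sums in (2).
*Output:* $\mathrm{MSE}_{\rm CV}$ and $\mathbb EZ^2$, from (5) and (6) below.

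**A worked example.** Take $n=k=2$ and $(p_{00},p_{01},p_{10},p_{11})=(0.4,0.1,0.3,0.2)$, so that $r_-=0.5$ and $r_+=0.3$. With rows and columns in the order $(-,+)$,

$$K(-1)=\begin{pmatrix}0.5&0\\0.3&0\end{pmatrix},\quad K(0)=\begin{pmatrix}0.2&0.3\\0.3&0\end{pmatrix},\quad K(1)=\begin{pmatrix}0&0.5\\0.1&0.2\end{pmatrix}.$$

Formula (5) gives $\mathrm{MSE}_{\rm CV}=0.110+0.220-0.344+0.178=0.164$. Formula (6) gives $\mathbb EZ^2=0.025+0.082=0.107$.

## 4 THEORETICAL ANALYSIS

**Notation.** Fold $j$ *flips* if $s_j\ne s$. Let $r=(r_-,r_+)^\top$ and

$$\mu=r_--r_+,\qquad G=\sum_{j:\,s_j\ne s}|A_j|,\qquad N_D=\sum_{i\le n}X_i^2,\qquad \Delta_{\rm reuse}=\mathrm{MSE}_{\rm CV}-\mathbb EZ^2 .$$

When $p_{00}+p_{11}>0$, let $\beta_0=p_{11}/(p_{00}+p_{11})$. The three propositions are due to the source and keep its numbering. The explicit forms (4)–(6) are derived here.

**Proposition 1 (Pathwise identity and exact decomposition).** *Every sample satisfies $\hat r_{\rm CV}=\widehat R_{\rm plain}+G/n$. Either $G=0$ or $G\ge|T|$, so $G(G-|T|)\ge0$. If $p_{00}+p_{11}>0$, then*

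$$n^2\Delta_{\rm reuse}=(1-2\beta_0)\operatorname{Cov}(G,N_D)+\mathbb E[G(G-|T|)]+n\mu\,\mathbb E[\tau(T)G].\tag{3}$$

*Proof idea.* A fold can flip only if it contains at least the winner's whole lead. For (3), express $Z$ through the sum of the two candidates' estimation errors.

**Proposition 2 (Sign at a population tie).** *Suppose $p_{01}=p_{10}$ and $d:=p_{01}+p_{10}<1$. Then $\mathbb EG=\frac12\mathbb E|T|$ and*

$$n^2\Delta_{\rm reuse}=(\tfrac12-\beta_0)\operatorname{Cov}(|T|,N_D)+\mathbb E[G(G-|T|)],$$

*where*

$$\operatorname{Cov}(|T|,N_D)=nd(1-d)\,\pi_{n-1}(0)\ge0.\tag{4}$$

*In particular, $p_{11}\le p_{00}$ implies $\Delta_{\rm reuse}\ge0$.*

*Proof idea.* Exchange the candidates inside one fold. For (4), average over one observation. Section S1 proves both propositions.

**Proposition 3 (Exact finite-sum evaluator).** *Let the table be arbitrary, with empty cells allowed, and let $k\ge2$ and $n=mk$. Then*

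$$\begin{aligned}\mathrm{MSE}_{\rm CV}={}&\frac{k-1}{k}\sum_t\pi_{n-2m}(t)\operatorname{tr}\!\big(K(t)^2\big)+\frac1n\sum_t\pi_{n-m}(t)\big\{r_{\tau(t)}+(m-1)r_{\tau(t)}^2\big\}\\&-2\sum_t\pi_{n-m}(t)\,[K(t)r]_{\tau(t)}+\sum_t\pi_n(t)\,r_{\tau(t)}^2,\end{aligned}\tag{5}$$

$$\mathbb EZ^2=\frac{p_{11}-r_-r_+}{n}-\sum_t\tau(t)\Big(\frac tn-\mu\Big)\big\{w_n(\tau(t),t)-r_{\tau(t)}\pi_n(t)\big\}.\tag{6}$$

*By (1) and (2), these are explicit finite sums in $\pi_N$ and $\lambda_N$ with $N\in\{m,n-m,n-2m,n\}$. Both can be evaluated from the table in $O(n)$ arithmetic operations.*

*Proof idea.* The terms of (5) come from $Y_1Y_2$, $Y_1^2$, $Y_1r_s$ and $r_s^2$, in that order. For (6), express $Z^2$ through the product of the two candidates' estimation errors. Section S2 has the full proof.

## 5 COMPARISON AND CHECKS

**What is removed.** Table 1 compares the arguments. The main saving is in Proposition 3, where each term of (5) is read from at most one conditioning and nothing has to be recombined.

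Table 1: Ingredients of the two proofs. In the source's notation, $D_n$ is the total of both losses and $\Gamma=\sum_js_jA_j$.

| | source | this paper |
|---|---|---|
| moments for $\mathrm{MSE}_{\rm CV}$ | those of $\Gamma$, $\Gamma^2$, $D_n\Gamma$, $D_n^2$, $\Gamma s$, $D_ns$, $s$; the second and third each split in two | those of $Y_1Y_2$, $Y_1^2$, $Y_1r_s$, $r_s^2$ |
| auxiliary quantities, beyond $\pi$, $\lambda$ and one-observation moments | $b_N,u_N,f_m,g_1,g_2,e_{DG},e_{D^2},q_1,q_2,q_\tau,\mathcal M$ | $w_N$, $K$ |
| route to $\mathbb EZ^2$ | three further moments inserted into $\mathcal M$ | one two-term identity |
| cases in the convolution step | three | one |
| sign of $\operatorname{Cov}(\lvert T\rvert,N_D)$ | a conditional random walk, Jensen's inequality and a monotone covariance inequality | identity (4) |

**What is kept.** Proposition 1 already had a short proof, and ours only streamlines it. Comparing winner with loser is how the source treats refitted learners in its Proposition 5, and conditioning on the contrasts is also its idea. We likewise keep its running sums and its three-term recursion.

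**A check by enumeration.** Table 2 lists the samples of the worked example. Direct averaging gives $\mathrm{MSE}_{\rm CV}=0.164$ and $\mathbb EZ^2=0.107$, in agreement with Section 3. The terms on the right of (3) are $0.048$, $0.060$ and $0.120$, and their sum is $4(0.164-0.107)$.

Table 2: Unordered samples of size two; $uv$ denotes the loss pair $(u,v)$.

| samples | probability | $\hat r_{\rm CV}$ | $\widehat R_{\rm plain}$ | $r_s$ |
|---|---|---|---|---|
| {00,00}, {00,01}, {01,01} | 0.25 | 0 | 0 | 0.5 |
| {00,11}, {01,11} | 0.20 | 0.5 | 0.5 | 0.5 |
| {11,11} | 0.04 | 1 | 1 | 0.5 |
| {01,10} | 0.06 | 1 | 0.5 | 0.5 |
| {00,10} | 0.24 | 0.5 | 0 | 0.3 |
| {10,11} | 0.12 | 1 | 0.5 | 0.3 |
| {10,10} | 0.09 | 0 | 0 | 0.3 |

## 6 LIMITATIONS AND CONCLUSION

Our scope is that of the original result: two fixed candidates, 0–1 loss and equal folds. The operation count refers to exact arithmetic, and we have not studied rounding error. The formulas compute the same quantities as the source's, so they have no bearing on the coverage of its plug-in intervals.

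**Conclusion.** Each fold scores one candidate and helps to select the candidate scored on another fold. A $2\times2$ matrix records both roles. Its square accounts for the dependence between folds, and its product with the risk vector accounts for the random target.

## REPRODUCIBILITY STATEMENT

Sections S1 and S2 contain all proofs, and none depends on a computation. The example can be checked by hand.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. No code was run, and the proofs have not been independently reviewed.

## S1 PROOFS OF PROPOSITIONS 1 AND 2

Let $Z_a=L(a)-r_a$ and $\delta=s(T/n-\mu)$. The winner's estimation error is $Z_s=Z$ and the loser's is $Z_{-s}=Z+\delta$. Hence

$$Z_-+Z_+=2Z+\delta,\qquad Z_-Z_+=Z^2+\delta Z.\tag{7}$$

**Pathwise identity.** The loser's error count exceeds the winner's by $sT=|T|$ on the whole sample and by $sA_j$ on $F_j$. If fold $j$ flips, the loser does at least as well on its complement, so $sA_j\ge|T|\ge0$. Scoring the loser on that fold therefore adds $sA_j=|A_j|\ge|T|$ errors. Summing over the flipped folds gives $n\hat r_{\rm CV}=n\widehat R_{\rm plain}+G$, with $G=0$ or $G\ge|T|$.

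**Decomposition.** The pathwise identity and (7) give

$$n^2\Delta_{\rm reuse}=\mathbb E[G(G+2nZ)]=\mathbb E[G(G-n\delta)]+\mathbb E[G\cdot n(Z_-+Z_+)].$$

Since $n\delta=|T|-n\mu s$, the first expectation on the right is the last two terms of (3).

Let $N_{11}$ count the observations on which both candidates err. Then $n(Z_-+Z_+)$ is $N_D+2N_{11}$ minus its mean, so the second expectation is $\operatorname{Cov}(G,N_D+2N_{11})$. Now $G$ is a function of $X_1,\dots,X_n$, and $\mathbb E[N_{11}\mid X_1,\dots,X_n]=\beta_0(n-N_D)$. The covariance is therefore $(1-2\beta_0)\operatorname{Cov}(G,N_D)$. □

**Sign at a tie.** In the sum $\sum_jsA_j=|T|$, replacing $s$ by $s_j$ changes each flipped term from $|A_j|$ to $-|A_j|$. Thus

$$|T|-2G=\sum_js_jA_j .$$

Exchange the two losses at every point of $F_j$. This preserves the law of the sample because $p_{01}=p_{10}$. It fixes $s_j$ and $N_D$ and negates $A_j$, so $\mathbb E[s_jA_j]=\mathbb E[s_jA_jN_D]=0$. It follows that $\mathbb EG=\frac12\mathbb E|T|$ and $\operatorname{Cov}(G,N_D)=\frac12\operatorname{Cov}(|T|,N_D)$. With $\mu=0$, equation (3) becomes the stated decomposition.

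By exchangeability, and then by averaging over $X_n$,

$$\operatorname{Cov}(|T|,N_D)=n\,\mathbb E\big[|T|(X_n^2-d)\big]=nd(1-d)\,\mathbb E\Big[\frac{|T_{n-1}+1|+|T_{n-1}-1|}{2}-|T_{n-1}|\Big].$$

The last bracket equals $\mathbf 1\{T_{n-1}=0\}$, which proves (4). If $p_{11}\le p_{00}$, then $\beta_0\le\frac12$ and both terms of the decomposition are non-negative. □

## S2 THE EXACT EVALUATOR (PROPOSITION 3)

**The cross-validated score.** The folds are exchangeable and $s$ is symmetric in them, so

$$\mathrm{MSE}_{\rm CV}=\frac{k-1}{k}\,\mathbb E[Y_1Y_2]+\frac1k\,\mathbb EY_1^2-2\,\mathbb E[Y_1r_s]+\mathbb Er_s^2.\tag{8}$$

Condition on the data outside $F_1\cup F_2$. Their contrast $t$ has law $\pi_{n-2m}$, which is the point mass at zero when $k=2$. Since $s_1=\tau(t+A_2)$ and $s_2=\tau(t+A_1)$,

$$Y_1Y_2=\sum_{a,b}\big[L_1(a)\mathbf 1\{\tau(t+A_1)=b\}\big]\,\big[L_2(b)\mathbf 1\{\tau(t+A_2)=a\}\big].$$

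The two brackets depend on different folds, so they are independent, with means $K_{ab}(t)$ and $K_{ba}(t)$. The conditional mean of $Y_1Y_2$ is therefore $\operatorname{tr}(K(t)^2)$.

Condition instead on the data outside $F_1$, whose contrast $t$ has law $\pi_{n-m}$, and put $a=\tau(t)$. Then $mY_1=mL_1(a)$ is $\mathrm{Binomial}(m,r_a)$ and $s=\tau(t+A_1)$. The conditional means of $Y_1^2$ and $Y_1r_s$ are

$$\frac{r_a+(m-1)r_a^2}{m}\qquad\text{and}\qquad\sum_bK_{ab}(t)\,r_b .$$

Finally, $\mathbb Er_s^2=\sum_t\pi_n(t)r_{\tau(t)}^2$. So (8) is (5), term by term.

**The plain estimate.** By (7), $\mathbb EZ^2=\mathbb E[Z_-Z_+]-\mathbb E[\delta Z]$. The first term is the covariance of two sample means, $(p_{11}-r_-r_+)/n$. On $\{T=t\}$ the factor $\delta$ is the constant $\tau(t)(t/n-\mu)$, and by (1),

$$\mathbb E[Z\,\mathbf 1\{T=t\}]=w_n(\tau(t),t)-r_{\tau(t)}\pi_n(t).$$

Summing over $t$ gives (6).

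**Operation count.** Let $x_0$ be the least value that $X$ takes with positive probability. Put $c_j=P(X=x_0+j)$ and $f_i=\pi_N(Nx_0+i)$, so that $c_0>0$, $f_0=c_0^N$, and $f_i=0$ for $i<0$. The variables $U_l=X_l-x_0\in\{0,1,2\}$ are exchangeable, so

$$0=\mathbb E\big[((N+1)U_1-i)\,\mathbf 1\{U_1+\dots+U_{N+1}=i\}\big]=\sum_{j=0}^2\big((N+1)j-i\big)c_jf_{i-j}.$$

For $i\ge1$ the coefficient of $f_i$ is $-ic_0\ne0$. This recursion yields $f_1,\dots,f_{2N}$, and hence $\pi_N$, in $O(N)$ operations for every table.

Candidate $h_a$ errs exactly when both candidates err or $X=-a$. By exchangeability again,

$$w_N(a,t)=\mathbb E\big[\ell_{a,1}\mathbf 1\{T_N=t\}\big]=p_{11}\,\pi_{N-1}(t)+P(X=-a)\,\pi_{N-1}(t+a),$$

so $w_N$ also costs $O(N)$. Running sums give $K_{a,-}(t)=\sum_{x\le-t}w_m(a,x)$ and $K_{a,+}(t)=r_a-K_{a,-}(t)$ for all $|t|\le n$ in $O(n)$ operations. Each sum in (5) and (6) then has at most $2n+1$ terms of constant cost. □
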